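# On the attainable accuracy of steepest descent with two radii for a class of quasidifferentiable functions

Claude

*Autonomous unpublished manuscript*

## Preface

The modified steepest descent method of Pallaschke and Recht enlarges the subdifferential over a radius $\varepsilon$ and the superdifferential over a radius $\mu$. We study its accuracy for fixed radii $\mu\le\varepsilon$, on differences of two $L$-Lipschitz convex functions, assuming that the difference is bounded below.

The limit points need not be $\varepsilon$-inf-stationary. For $\mu\le\varepsilon/\sqrt2$ their worst-case residual is exactly $2L\mu/\varepsilon$. If the objective may rise by $A$ above its initial value, a method using the same direction problem reaches the order
$$\frac{L\mu^2}{\varepsilon\,\min\{\varepsilon,\ \mu+A/L\}}.$$

In the worst case, no method obeying this bound on the rise can bring the value of the direction problem to a smaller order. For small $\mu/\varepsilon$, the same lower bound holds for the residual itself, for methods that move in the span of the computed vectors and for deterministic black-box methods in high dimension.

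## 0. Introduction

In [1], D. Pallaschke and P. Recht carried an algorithm of Demyanov, Gamidov and Sivelina [2] over to functions with an upper semicontinuous quasidifferential. Each step solves one max–min problem for two enlarged sets and searches along the resulting direction. The theorem of [1] asserts that all limit points are $\varepsilon$-inf-stationary. Throughout, we refer to the working paper of December 1984.

We ask how accurate a method built on this max–min problem can be. We consider the class
$$\mathcal C_n(L)=\{f=g-h \mid g,h:\mathbb R^n\to\mathbb R \text{ convex and } L\text{-Lipschitz},\ \inf f>-\infty\},$$
where the decomposition is part of the data.

Section 2 shows that the theorem of [1] fails on this class, and replaces it by a sharp bound of order $\mu/\varepsilon$. Sections 3 and 4 contain the main result. In the senses made precise there, no descent method improves this order, while a method allowed to go uphill reaches $(\mu/\varepsilon)^2$ and no better. The whole trade-off between ascent and accuracy is determined up to absolute constants.

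The first of the two enlarged sets is Goldstein's subdifferential [3] of $g$. For the cost of finding Goldstein-stationary points, see the upper bounds in [4] and the lower bounds in [5], [6]. Those results involve one radius and ask for one short vector, whereas inf-stationarity asks for an inclusion of sets. Convergence to inf-stationary points has been obtained by trying many candidates in each step [7], [8], or by adding random directions [9]. We know of no earlier bound on the attainable accuracy in terms of the two radii or of the permitted ascent.

Two ingredients of the proofs are borrowed. The potential in Section 3 is the primal–dual function of Toland duality (see [10]), with a quadratic term that corresponds to Moreau smoothing (compare [11]). The span condition, and its removal by an adversarial rotation, are standard in complexity theory [12], [13].

## 1. The modified steepest descent method

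Let $f=g-h\in\mathcal C_n(L)$, with the quasidifferential $[\partial g(x),-\partial h(x)]$. All norms are Euclidean. For $\varepsilon,\mu>0$ put
$$G(x)=\operatorname{conv}\bigcup_{|x'-x|\le\varepsilon}\partial g(x'),\qquad H(x)=\operatorname{conv}\bigcup_{|x'-x|\le\mu}\partial h(x').$$
Then $[G(x),-H(x)]$ is the $(\varepsilon,\mu)$-quasidifferential of [1], with the neighbourhood $N$ of that paper taken to be $\mathbb R^n$.

The mappings $\partial g,\partial h$ are bounded and have closed graphs. By Carathéodory's theorem the same holds for $G,H$. The directional derivative of $f$ is $2L$-Lipschitz in the direction. Hence both hypotheses of the theorem in [1] are satisfied.

Define
$$r(x)=\max_{w\in\partial h(x)}\operatorname{dist}(w,G(x)),\qquad \rho(x)=\max_{w\in H(x)}\operatorname{dist}(w,G(x)).$$
The *residual* $r(x)$ vanishes exactly when $x$ is $\varepsilon$-inf-stationary. The number $\rho(x)\ge r(x)$ is the value of the *direction problem*.

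A *solution* of the direction problem is a pair $(v,w)$, where $w\in H(x)$ is farthest from $G(x)$ and $v\in G(x)$ is nearest to $w$. Its direction is $u=(w-v)/\rho(x)$, with $u=0$ if $\rho(x)=0$. Since the distance to $G(x)$ is a convex function, there is always a solution with
$$w\in\partial h(x')\quad\text{for some } x' \text{ with } |x'-x|\le\mu. \tag{1}$$

The algorithm of [1] stops at $x_k$ if $r(x_k)=0$. Otherwise it takes for $x_{k+1}$ a minimizer of $f$ on the ray $x_k+\alpha u_k$, $\alpha\ge0$.

The purpose of the radius $\mu$ is to control limit points:
$$x_k\to x^*\quad\Longrightarrow\quad r(x^*)\le\liminf\rho(x_k). \tag{2}$$
Indeed, $\partial h(x^*)\subset H(x_k)$ for large $k$, and $G$ is bounded with closed graph.

Let $(v,w)$ be a solution at $x$. Every $v'\in G(x)$ satisfies $\langle v',u\rangle\le\langle w,u\rangle-\rho(x)$. Taking $v'\in\partial g(y+su)$ gives
$$g(y+su)\le g(y)+s\langle w,u\rangle-s\rho(x)\qquad\text{if } s\ge0,\ |y+su-x|\le\varepsilon. \tag{3}$$
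Moreover,
$$h(y)\ge h(x)+\langle w,y-x\rangle-2L\mu\qquad\text{for all } y. \tag{4}$$
For vectors satisfying (1) this follows from the subgradient inequality, and it is preserved under convex combinations. Together, (3) and (4) give
$$f(x+\varepsilon u)\le f(x)-\varepsilon\rho(x)+2L\mu. \tag{5}$$

**Definition.** A finite or infinite sequence $x_0,x_1,\dots$ is a *span sequence* if each $x_{k+1}-x_0$ lies in the linear span of the vectors $v,w$ occurring in solutions at $x_0,\dots,x_k$. It has *ascent at most* $A\in[0,\infty]$ if $f(x_k)\le f(x_0)+A$ for all $k$.

The coefficients in a span sequence may be chosen with complete knowledge of $f$. Thus all step size rules, momentum terms and combinations of earlier directions are allowed. The algorithm of [1] generates span sequences with ascent $0$.

## 2. A motivating example

**Proposition.** For $f\in\mathcal C_n(L)$, every limit point of a sequence generated by the algorithm of [1] satisfies $r\le 2L\mu/\varepsilon$.

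Conversely, let $\mu\le\varepsilon/\sqrt2$ and $0\le b<2L\mu/\varepsilon$. There are a piecewise linear $f\in\mathcal C_2(L)$ and a nonempty open set of starting points at which $r>b$ and from which the algorithm never moves.

**Proof.** By (5),
$$\varepsilon\rho(x_k)\le f(x_k)-f(x_{k+1})+2L\mu .$$
The values $f(x_k)$ converge, so (2) gives the first assertion.

For the second we may take $L=1$. Choose $0<\mu'<\mu$, $\varepsilon<\varepsilon_1<\varepsilon_2$ and $\eta>0$ so that, with $s=\mu'/\varepsilon_2$,
$$b':=2s-3\eta>b.$$
Put $c=\sqrt{1-s^2}\ge s$ and $e=(c,s)$. For $x=(\xi,\zeta)$ and a large constant $C$ define
$$h(x)=|\langle e,x\rangle-\mu'|,$$
$$g(x)=\max\Big\{\max\{c\xi,(b'-c)\xi\}+\max\{(\eta-s)\zeta,\ s\zeta-(2s-\eta)\varepsilon_1\},\ \ -\langle e,x\rangle-C\Big\}.$$
All slopes have norm at most $1$. Both $e$ and $-e$ occur as slopes of $g$, so $f$ is bounded below.

For $x$ near $0$ we have
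$$\partial h(x)=\{-e\},\qquad H(x)=[-e,e],\qquad G(x)=[b'-c,\,c]\times\{\eta-s\}.$$
Therefore
$$b<r(x)=\sqrt{b'^2+\eta^2}<2s-\eta=\operatorname{dist}(e,G(x)).$$
So the algorithm does not stop, and its unique direction is $u=(0,1)$.

Along this ray $f$ has slope $\eta$ up to $\zeta=\varepsilon_1$. It then has slope $2s$ up to the kink of $h$, which is near $\zeta=\varepsilon_2$, and slope $0$ afterwards. Hence $\alpha=0$ is the unique optimal step. QED.

The step of the proof in [1] that fails here is its last chain of inequalities. It compares the line search actually performed with a line search along another direction, $\hat g_k$, which the algorithm does not examine.

## 3. An accuracy theorem

**Theorem.** Let $0<\mu\le\varepsilon$ and $0\le A\le\infty$, and put
$$D=\min\{\varepsilon,\ \mu+A/L\},\qquad E=\frac{L\mu^2}{\varepsilon D}.$$
Then:

**(i)** There is a deterministic method, using in each step only one solution that satisfies (1), with the following property. For every $n$, every $f\in\mathcal C_n(L)$ and every $x_0$, it generates a span sequence with ascent at most $A$ and stops at a point with
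$$r(x_k)\le\rho(x_k)\le24E,\qquad k\le1+\frac{f(x_0)-\inf f+LD}{\varepsilon E}.$$
Moreover, $\inf_x\rho(x)\le2L\mu^2/\varepsilon^2$ for every $f\in\mathcal C_n(L)$.

**(ii)** There is a piecewise linear $f\in\mathcal C_2(L)$ such that $\rho(x)\ge E/240$ at every point with $f(x)\le f(0)+A$.

There are also absolute constants $c_0,t_0>0$ for which the following two statements hold whenever $\mu\le t_0\varepsilon$.

**(iii)** There is an $f\in\mathcal C_4(L)$ such that $r\ge c_0E$ at all terms and all limit points of every span sequence that starts at $0$ and has ascent at most $A$.

**(iv)** Consider a deterministic method that makes at most $N$ calls and then returns a point. Each call is of one of two kinds:

- at a chosen point, it returns all solutions of the direction problem and tells whether $r=0$;
- on a chosen line, it returns the whole restriction of $f$.

Suppose that, for every $f\in\mathcal C_n(L)$, the output and the points in calls of the first kind satisfy $f\le f(0)+A$. If $n\ge2N+5$, there is an $f\in\mathcal C_n(L)$ with $f(0)-\inf f\le L\mu$ for which the output has $r\ge c_0E$.

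For $A=0$ we have $E=L\mu/\varepsilon$. For $A\ge L\varepsilon$, including the unrestricted case $A=\infty$, we have $E=L\mu^2/\varepsilon^2$.

We prove (i) and (ii) here, and (iii) and (iv) in Section 4.

**Proof of (i).** Fix $0<d\le\varepsilon/2$ and put $\lambda=d/L$. Starting from $y_0=x_0$, take a solution $(v_k,w_k)$ at $x_k$ satisfying (1), and set
$$y_{k+1}=y_k+(\varepsilon-d)u_k,\qquad x_{k+1}=y_{k+1}+\lambda w_k. \tag{6}$$
Thus the direction problem is solved at a point displaced along the last subgradient of $h$. The points $x_k$ form a span sequence.

Let $h^*$ be the convex conjugate of $h$. For $k\ge1$ define
$$\Phi_k=g(y_k)-\langle w_{k-1},y_k\rangle+h^*(w_{k-1})-\tfrac\lambda2|w_{k-1}|^2 .$$
Fenchel's inequality gives the first of the following bounds, and (3) and (4) give the second:
$$\Phi_k\ge f(y_k)-\tfrac12Ld,\qquad \Phi_1\le f(x_0)+2L\mu. \tag{7}$$

Let $k\ge1$ and $p=w_k-w_{k-1}$. Choose $x'$ with $w_k\in\partial h(x')$ and $|x'-x_k|\le\mu$. Then
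$$h^*(w_k)-h^*(w_{k-1})\le\langle p,x'\rangle .$$
Since $|y_{k+1}-x_k|\le\varepsilon$, inequality (3) applies to the step from $y_k$ to $y_{k+1}$. Using $y_k+\lambda w_{k-1}=x_k$, we obtain
$$\begin{aligned}
\Phi_{k+1}-\Phi_k&\le-(\varepsilon-d)\rho(x_k)+\langle p,\,x'-y_k-\lambda w_{k-1}\rangle-\tfrac\lambda2|p|^2\\
&\le-(\varepsilon-d)\rho(x_k)+\mu|p|-\tfrac\lambda2|p|^2 .
\end{aligned}$$
The last two terms add up to at most $\mu^2/(2\lambda)$. Hence
$$\Phi_{k+1}-\Phi_k\le-(\varepsilon-d)\big(\rho(x_k)-\beta\big),\qquad \beta=\frac{L\mu^2}{2d(\varepsilon-d)}. \tag{8}$$
By (7), $\Phi_k$ is bounded below, so $\inf\rho\le\beta$. The choice $d=\varepsilon/2$ proves $\inf\rho\le 2L\mu^2/\varepsilon^2$.

We now describe the method for a given $A$. It stops as soon as $\rho(x_k)\le24E$.

If $A<7L\mu$, set $x_{k+1}=x_k+\varepsilon u_k$. Here $D\le8\mu$, so $2L\mu\le16\varepsilon E$. By (5), every step lowers $f$ by at least $8\varepsilon E$, which proves the claim.

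If $A\ge7L\mu$, use (6) with $d=D/4$. Then $\beta\le\frac83E$. By (8), every step with $k\ge1$ lowers $\Phi$ by at least $16\varepsilon E$. Together with (7) and $\mu\le D$, this gives the bound on $k$. Finally, for $k\ge1$ up to and including the last iterate,
$$f(x_k)\le f(y_k)+2Ld\le\Phi_1+\tfrac52Ld\le f(x_0)+2L\mu+\tfrac58(L\mu+A)\le f(x_0)+A .$$

**Proof of (ii).** Put $\kappa=L/(20D)$ and $\delta=\kappa\mu^2/(12\varepsilon)=E/240$. For $x=(\xi,\zeta)$ define
$$g(x)=\tfrac L2|\xi|+2\delta(|\zeta|-2\varepsilon)_+,$$
$$h(x)=\max_{j\in\mathbb Z,\ |j\mu|\le5D}\Big\{\kappa j\mu\,\xi-\tfrac\kappa2(j\mu)^2+(-1)^j\delta\zeta\Big\}.$$
The pieces of $h$ are tangents to a parabola, tilted alternately up and down in the second variable. Their $\xi$-slopes have modulus at most $L/4$.

Both functions are $L$-Lipschitz, $f(0)=0$, and $f(x)\ge\frac L4|\xi|-2\delta\varepsilon$. Let $f(x)\le A$. Since $2\delta\varepsilon\le L\mu$, we have $|\xi|\le4(\mu+A/L)$.

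If $|\xi|>\varepsilon$, every vector in $G(x)$ has first component of modulus $L/2$, so $\rho(x)\ge L/4\ge\delta$. If $|\zeta|>3\varepsilon$, every vector in $G(x)$ has second component of modulus $2\delta$, so $\rho(x)\ge\delta$.

In the remaining case $|\xi|\le4D$ and $|\zeta|\le3\varepsilon$. There are indices $j$ of both parities with $|j\mu-\xi|\le\mu$, and they satisfy $|j\mu|\le5D$. At the point $(j\mu,\zeta)$, piece $j$ exceeds any other piece by at least
$$\tfrac12\kappa\mu^2-2\delta|\zeta|\ge0 .$$
Hence $H(x)$ contains vectors with second components $\delta$ and $-\delta$. However, the second components of the vectors in $G(x)$ are all nonnegative if $\zeta\ge0$, and all nonpositive if $\zeta\le0$. Thus $\rho(x)\ge\delta$. QED.

**Remark.** For $A=\infty$, dimension two is the least possible in (ii). If $n=1$ and $\mu\le\varepsilon$, then $\inf\rho=0$.

To see this, take an arithmetic progression $(s_j)_{j\in\mathbb Z}$ of step $2\mu$ on which $g$ and $h$ are differentiable. Since $g',h'$ are monotone and bounded and $f$ is bounded below, $f'(s_j)$ has a nonpositive limit as $j\to-\infty$ and a nonnegative limit as $j\to+\infty$. So for each $\eta>0$ there is a $j$ with $f'(s_j)\le\eta$ and $f'(s_{j+1})\ge-\eta$. At the midpoint of $s_j$ and $s_{j+1}$ we have $H=[h'(s_j),h'(s_{j+1})]$ and $G\supset[g'(s_j),g'(s_{j+1})]$, so $\rho\le\eta$ there.

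## 4. An example with an invariant hyperplane

In the example for (ii) the value $\rho$ stays large, but a method may still land on a point with $r=0$. To exclude this, we construct a hyperplane on which $r$ is large. Every subgradient of $h$ that points out of the hyperplane will lose the max–min problem to one that lies in it.

By scaling we may assume $\varepsilon=1$, $L=2$ and $\mu=t$. Throughout, $t$ is smaller than a suitable absolute constant $t_0$, and the constants in $O(\cdot)$ are absolute. Put
$$R=\min\{1,7(t+A)\},\qquad \tau=\frac1{\lceil4R/t\rceil},\qquad \delta=\frac{R\tau^2}{1000},\qquad \kappa=t^{3/2},\qquad M=\frac2{\sqrt3}.$$
We have $t\le R\le14D$ and
$$\frac{t^2}{25000R}\le\delta\le\frac{t^2}{16000R}.$$
Consequently $\delta/4\ge c_0E$ for an absolute constant $c_0>0$. Also $662\delta\le t$ and $\kappa t/\delta=O(\sqrt t)$. If $R=1$, then $\delta/\kappa=O(\sqrt t)$.

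### Two convex functions in the plane

For $k=1,\dots,1/\tau$, place $6k$ equally spaced points on the circle of radius $k\tau$ about $0$, and give them alternating signs. Distinct points are at least $\tau$ apart. For $\sigma=\pm1$ let $W_\sigma$ be the set of points of sign $\sigma$, and put
$$P_\sigma(x)=\max_{a\in W_\sigma}\Big\{\langle a,x\rangle-\tfrac R2|a|^2\Big\},\qquad x\in\mathbb R^2.$$
These functions have the following two properties.

**I.** *If $|x|\le3R$, then for each $\sigma$ there is an $x''$ with $|x''-x|\le t$ and $P_\sigma(x'')\ge P_{-\sigma}(x'')+500\delta$.*

At the point $Ra$, the affine function belonging to $a$ exceeds the one belonging to $a'\ne a$ by $\frac R2|a-a'|^2\ge500\delta$. If $|a|=1$, the same margin holds at all points $sa$ with $s\ge R$. For each $\sigma$, some point of one of these two forms, with $a\in W_\sigma$, lies within $4R\tau\le t$ of $x$.

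**II.** *Let $R=1$, $1<|x|\le5/2$, $\nu=x/|x|$ and $|x'-x|\le t$. If $a$ attains the maximum in $P_\sigma(x')$, then $a=\nu+O(t)$. If also $|x'|\ge3/2$, then $\langle a,\nu\rangle=1-O(t^2)$.*

Here $a$ is a point of $W_\sigma$ nearest to $x'$. If $|x'|\le1$, this gives $a=x'+O(t)=\nu+O(t)$. Otherwise put $\nu'=x'/|x'|$ and write
$$|a-x'|^2=(|x'|-1)^2+|a-\nu'|^2+2(|x'|-1)(1-\langle a,\nu'\rangle).$$
The last two terms are nonnegative. They are $O(t^2)$ for a suitable point of $W_\sigma$ on the unit circle, and hence also for $a$. Both assertions now follow from $\nu'=\nu+O(t)$ and the identity
$$\langle a,\nu\rangle=\langle a,\nu'\rangle+\langle a-\nu',\nu-\nu'\rangle-\tfrac12|\nu-\nu'|^2 .$$

### The function

Write the points of $\mathbb R^4$ as $q=(x,y,z)$, with $x\in\mathbb R^2$ and $y,z\in\mathbb R$. Let $\gamma(y)=\max\{-4,\min\{4,y/20\}\}$. Define
$$g(q)=M|x|+\delta\int_0^y\gamma(s)\,ds+\delta(|z|-2)_+,$$
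$$b_\sigma(q)=\kappa(|x|-2+2t)_++\max\Big\{\tfrac\delta4|z|,\ \kappa(|x|-2-t),\ \tfrac\delta2(\sigma y-80)\Big\},$$
$$h(q)=\max_{\sigma=\pm1}\Big\{P_\sigma(x)+2\delta\sigma y+\big[\delta(\sigma y-20)+b_\sigma(q)\big]_+\Big\}.$$
The functions $g$ and $h$ are convex and $2$-Lipschitz, and $b_\sigma\ge0$. We have
$$h(q)\le(1+2\kappa)|x|+\tfrac72\delta|y|+\tfrac\delta4|z|,\qquad \int_0^y\gamma(s)\,ds\ge4|y|-160.$$
Hence $f=g-h$ satisfies
$$f(q)\ge\tfrac17|x|-162\delta,\qquad f(0)=500\delta. \tag{9}$$
In particular, $f\in\mathcal C_4(2)$ and $f(0)-\inf f\le t$.

Let
$$S=\{q\mid z=0,\ f(q)\le f(0)+A\}.$$
This set is closed. If $R<1$, then (9) shows that $|x|\le R$ on $S$.

For $q\in S$, let $C(x)$ be the convex hull of the subgradients of $M|\cdot|$ at points within distance $1$ of $x$. If $|x|\le1$, this is the disc of radius $M$. If $|x|>1$, then with $\nu=x/|x|$,
$$C(x)=\{p\mid |p|\le M,\ \langle p,\nu\rangle\ge m(|x|)\},\qquad m(s)=M\sqrt{1-s^{-2}}.$$
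The function $m$ is increasing and concave, with $m(2)=1$ and $m'(2)=1/6$. Furthermore,
$$C(x)\times\{\delta\gamma(y)\}\times\{0\}\ \subset\ G(q)\ \subset\ C(x)\times\Big[\delta\gamma(y)-\tfrac\delta{20},\ \delta\gamma(y)+\tfrac\delta{20}\Big]\times\{0\}. \tag{10}$$

Expanding the maxima writes $h$ as the maximum of finitely many convex pieces. The *basic* pieces are
$$\langle a,x\rangle-\tfrac R2|a|^2+2\delta\sigma y,\qquad a\in W_\sigma .$$
Every other piece is a basic piece plus
$$\delta(\sigma y-20)+i\kappa(|x|-2+2t)+\psi,$$
where $i\in\{0,1\}$ and $\psi$ is one of
$$\pm\tfrac\delta4z,\qquad \kappa(|x|-2-t),\qquad \tfrac\delta2(\sigma y-80).$$
We call a piece with $\psi=\pm\frac\delta4z$ an *exit*. Only exits depend on $z$.

Where a piece is active, the terms chosen in it attain the corresponding inner maxima. In particular, every piece is differentiable where it is active. So $\partial h$ is the convex hull of the gradients of the active pieces.

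**Lemma.** Let $q\in S$. Then:

(a) $r(q)\ge\delta/4$;

(b) in every solution $(v,w)$ at $q$, both vectors have $z$-component $0$.

**Proof.** (a) Take a piece active at $q$. We estimate the distance of its gradient from $G(q)$ by (10).

- An exit has $z$-slope $\pm\delta/4$, so the distance is at least $\delta/4$.
- If a basic piece is active, then $\sigma y\le20$, so $\sigma\gamma(y)\le1$. Its $y$-slope is $2\sigma\delta$, so the distance is at least $0.95\delta$.
- If $\psi=\frac\delta2(\sigma y-80)$, then $\sigma y\ge80$, so $\sigma\gamma(y)=4$. The $y$-slope is $3.5\sigma\delta$, so the distance is at least $0.45\delta$.
- If $\psi=\kappa(|x|-2-t)$, then $|x|\ge2+t$, and hence $R=1$. The $x$-part of the gradient has norm at most $1+2\kappa$, while $m(|x|)\ge1+t/7$. The distance is at least $t/7-2\kappa\ge\delta$.

(b) Suppose that an exit of sign $\sigma$ is active at $q'=(x',y',z')$, where $|q'-q|\le t$. Its gradient is
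$$w'=(p,\ 3\sigma\delta,\ \pm\delta/4),$$
where $p=a$ if $i=0$ and $p=a+\kappa x'/|x'|$ if $i=1$. We shall find $w''\in H(q)$ that is strictly farther from $G(q)$.

*Position of $q$.* If $R<1$, then $|x|\le R$. If $R=1$, the inequality $\kappa(|x'|-2-t)\le\delta|z'|/4$ gives $|x'|\le2+2t$. In both cases
$$|x|\le\min\{3R,\ 2+3t\},\qquad b_\sigma(q')\le4\kappa t+\delta t/4\le\delta .$$
Since the exit is active, $\delta(\sigma y'-20)+b_\sigma(q')\ge0$ and $\frac\delta2(\sigma y'-80)\le\frac\delta4|z'|$. It follows that
$$18\le\sigma y\le82,\qquad 0.9\le\sigma\gamma(y)\le4. \tag{11}$$

*The competitor.* By property I there is an $x''$ with $|x''-x|\le t$ and $P_{-\sigma}(x'')\ge P_\sigma(x'')+500\delta$. At $q''=(x'',y,0)$, both $b_\sigma$ and $b_{-\sigma}$ are at most $2\delta$. By (11), the term of sign $-\sigma$ in $h(q'')$ equals $P_{-\sigma}(x'')-2\delta\sigma y$. The term of sign $\sigma$ is at most $P_\sigma(x'')+2\delta\sigma y+64\delta$.

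Since $500>4\cdot82+64$, a basic piece of sign $-\sigma$ is active at $q''$. Its gradient
$$w''=(a'',\ -2\sigma\delta,\ 0),\qquad |a''|\le1,$$
belongs to $H(q)$.

*Comparison of the $x$-parts.* Put $d'=\operatorname{dist}(p,C(x))$ and $d''=\operatorname{dist}(a'',C(x))$. We claim that
$$d'=0\qquad\text{or}\qquad d''\ge d'+\delta. \tag{12}$$
If $|x|\le1$, then $d'=0$, because $|p|\le1+\kappa<M$.

Let $|x|>1$, so that $R=1$. By property II, $p=\nu+O(t)$. Since $m(|x|)\le1+O(t)$ and $M>1$, the description of $C(x)$ gives
$$d'=\big(m(|x|)-\langle p,\nu\rangle\big)_+ .$$
Assume $d'>0$. Then $m(|x|)\ge1-O(t)$, which forces $|x'|\ge3/2$. The second part of II improves this to $m(|x|)\ge1-O(t^2)$, so $|x|\ge2-O(t^2)$. Hence $|x'|>2-2t$, and the active exit must have $i=1$. Consequently
$$\langle p,\nu\rangle\ge1+\kappa-O(t^2)\ge1+\delta\ge\langle a'',\nu\rangle+\delta .$$
This gives $d''\ge m(|x|)-\langle a'',\nu\rangle\ge d'+\delta$, and (12) is proved.

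*Comparison of the distances.* By (10) and (11),
$$\operatorname{dist}(w',G(q))\le\sqrt{d'^2+(2.1\delta)^2}+0.25\delta,$$
$$\operatorname{dist}(w'',G(q))\ge\sqrt{d''^2+(2.9\delta)^2}-0.05\delta .$$
In either case of (12), the second square root exceeds the first by at least $0.8\delta$. Hence $w'$ is not a farthest point of $H(q)$.

Now let $(v,w)$ be any solution at $q$. Write $w$ as a convex combination, with positive weights, of gradients of pieces active within distance $t$ of $q$. By convexity of the distance function, each of these gradients is a farthest point. None of them belongs to an exit, so $w$ has $z$-component $0$. By (10), so has $v$. QED.

**Proof of (iii).** Take a span sequence that starts at $0\in S$ and has ascent at most $A$. By part (b) of the lemma and induction, all its terms lie in $S$. Its limit points lie in $S$ too, because $S$ is closed. Part (a) gives $r\ge\delta/4\ge c_0E$ at all these points. QED.

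**Proof of (iv).** For a unit vector $\omega\in\mathbb R^{n-3}$ put
$$f_\omega(x,y,\zeta)=f(x,y,\langle\omega,\zeta\rangle),\qquad \zeta\in\mathbb R^{n-3},$$
with the induced decomposition. The map $(x,y,\zeta)\mapsto(x,y,\langle\omega,\zeta\rangle)$ sends balls onto balls of the same radius, and its adjoint is an isometry. So $r$, $\rho$ and the solutions for $f_\omega$ correspond to those for $f$.

Run the method, and answer each call as if $z=0$. On a line, return the values $f(x,y,0)$. At a point with $(x,y,0)\in S$, report $r\ne0$ and return the solutions for $f$, extended by the $\zeta$-component $0$. End the run when the method returns a point, or earlier if it makes a call of the first kind with $(x,y,0)\notin S$.

The $\zeta$-components of all points and lines that have occurred span a space of dimension at most $2N+1<n-3$. Choose $\omega$ orthogonal to this space. By the lemma, all answers given are correct for $f_\omega$.

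The assumption on the ascent now excludes an early end, and it places the point $(x,y,0)$ belonging to the output in $S$. Hence the output has $r\ge\delta/4\ge c_0E$. By (9), $f_\omega(0)-\inf f_\omega\le t\le L\mu$. QED.

**Remark.** Statement (ii) is independent of any model of computation. Statements (iii) and (iv) concern methods whose directions, or whose first-order information, come from the direction problem with the given decomposition and fixed radii. They do not cover methods that change the radii, try other elements of $H(x)$, or use random directions. They are therefore consistent with the convergence results in [7], [8], [9].

## References

[1] D. Pallaschke, P. Recht. On the steepest descent method for a class of quasi-differentiable optimization problems. IIASA Collaborative Paper CP-84-57 (December 1984).

[2] V.F. Demyanov, S. Gamidov, T.I. Sivelina. An algorithm for minimizing a certain class of quasidifferentiable functions. IIASA Working Paper WP-83-122 (1983).

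[3] A.A. Goldstein. Optimization of Lipschitz continuous functions. Math. Programming 13 (1977), 14–22.

[4] S. Kong, A.S. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. arXiv:2210.00652.

[5] G. Kornowski, O. Shamir. On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346.

[6] Y. Ding, Y. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082.

[7] J.-S. Pang, M. Razaviyayn, A. Alvarado. Computing B-stationary points of nonsmooth DC programs. arXiv:1511.01796.

[8] M.V. Dolgopolik. A convergence analysis of the method of codifferential descent. arXiv:1801.07766.

[9] D. Greenstein, N. Hallak. Achieving directional-stationarity from a single random direction step. arXiv:2605.22045.

[10] S. Banert, R.I. Boţ. A general double-proximal gradient algorithm for d.c. programming. Math. Programming 178 (2019), 301–326.

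[11] K. Sun, X.A. Sun. Algorithms for difference-of-convex programs based on difference-of-Moreau-envelopes smoothing. INFORMS J. Optimization 5 (2023).

[12] A.S. Nemirovski, D.B. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley (1983).

[13] Yu. Nesterov. Introductory Lectures on Convex Optimization. Kluwer (2004).
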